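# Joint Variance of Spatial Monte Carlo Integration and the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial Monte Carlo integration (SMCI) estimates an expectation in a Boltzmann machine by summing exactly over a region around the target variables. For a single target, its variance is at most that of the sample average. Magnetizations, energies, and directional derivatives of the log-likelihood, however, are sums over many targets. We ask whether the guarantee survives this summation, and show that the answer is governed by $\bar\vartheta$, the Lovász number of the complement of the graph. For sums over nodes, first-order SMCI multiplies the variance by exactly $(\bar\vartheta-1)^2$ in the worst case, and every inexact higher-order SMCI has an infinite worst case. For sums over links, the estimator underlying maximum pseudo-likelihood estimation has the worst-case factor $\max\{1,(\bar\vartheta/2-1)^2\}$, so it never loses on a planar graph. First-order SMCI is at least as accurate as that estimator on each link, yet its factor is infinite on every connected graph other than a tree or the triangle. The two finite formulas remain sharp up to absolute constants for binary variables. We also give a weighting of SMCI that restores the guarantee on every graph.

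**Keywords:** Boltzmann machine; Monte Carlo integration; Rao–Blackwellization; pseudo-likelihood; Lovász number

## 1. Introduction

Inference and learning in a Boltzmann machine [1] require expectations that usually have to be estimated from samples. Standard Monte Carlo integration (MCI) averages the target function over the samples. Spatial Monte Carlo integration (SMCI) [2] averages its conditional expectation given the variables outside a *sum region*.

The theory of SMCI consists of variance comparisons for one target at a time. SMCI is at least as accurate as MCI, and raising its order does not reduce the accuracy [2]. For the correlation on a link, Yasuda [3] proved that first-order SMCI (1-SMCI) is at least as accurate as the estimator implicit in maximum pseudo-likelihood estimation (MPLE) [4]. Later work established monotonicity under any enlargement of the sum region [5] and optimally combined several regions for the same target [6]. It was noted in [3] that the comparison there treats the links separately.

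We ask the following question. *If each term of a sum is estimated with its own sum region, how much worse than MCI can the total be?* It can be worse. Take five $\pm1$ variables with a common coupling $w\to-\infty$ on the complete graph. Then $\sum_i x_i=\pm1$. The three majority variables have conditional mean zero, so the 1-SMCI estimate of the sum is $\mp2$. Every term has a smaller variance than before, but the variance of the sum is four times larger.

Our first contribution is the exact worst-case factor for node targets, for every graph and every choice of connected sum regions. It is infinite unless the regions partition the graph, and then it is a function of the Lovász number [7]. Our second contribution concerns link targets. The MPLE estimator obeys a similar formula, whereas 1-SMCI admits no bound except on trees and the triangle. The comparison in [3] thus fails by an unbounded factor for sums, even on the square grid used in its experiments. Our third contribution is a weighted SMCI that is never worse than MCI for any of these sums.

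It is known that conditioning can increase the variance when the *samples* are correlated [8,9]. Positive results are available for two-block samplers [8,10] and for conditioning with the transition kernel of a reversible chain [11], and related control variates are studied in [12,13]. The effect considered here already occurs for independent samples. Our upper bound combines two classical ingredients. One is the orthogonality of conditional residuals at nonadjacent nodes, which underlies Besag's coding method [14] (see also [15]). The other is Lovász's bound for orthonormal representations, which is applied in a similar way to anticommuting observables in [16]. The coding argument alone gives a bound in terms of the chromatic number. To our knowledge, the sharp constants and the classifications below are new.

Section 2 fixes the notation. Section 3 presents the basic inequality and its sharpness, and Section 4 uses them to compare the estimators. Section 5 treats weighted estimators, correlated samples, and the covariance of the MPLE. Section 6 concludes. The longer proofs are in the appendices.

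## 2. Boltzmann Machine and Spatial Monte Carlo Integration

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, and let $\mathcal X\subset\mathbb R$ be a finite set with at least two elements. As in [3], the Boltzmann machine on $\mathcal X^V$ is

$$P(\boldsymbol x):=\frac1{Z}\exp\Big(\sum_{(i,j)\in E}w_{ij}x_ix_j\Big).\tag{1}$$

We write $\langle f,g\rangle:=\mathrm E[fg]$ and $\|f\|^2:=\langle f,f\rangle$. For $U\subseteq V$, the operators

$$\Pi_Uf:=\mathrm E[f\mid \boldsymbol x_{V\setminus U}],\qquad Q_U:=I-\Pi_U$$

are orthogonal projections. We abbreviate $\Pi_{\{i\}}$ and $Q_{\{i\}}$ to $\Pi_i$ and $Q_i$.

SMCI with sum region $U$ estimates $\mathrm E[\phi]$ by the average of $\Pi_U\phi$ over $N$ samples from $P$. The samples are independent except in Section 5.2. In $k$-SMCI, $U$ consists of the nodes within distance $k-1$ of the target nodes. For a link $(i,j)$, the two estimators compared in [3] are the sample averages of

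$$\rho^{\rm 1SMCI}_{ij}:=\Pi_{\{i,j\}}(x_ix_j),\qquad \rho^{\rm MPLE}_{ij}:=\tfrac12(\Pi_i+\Pi_j)(x_ix_j).$$

They satisfy

$$\operatorname{Var}\rho^{\rm 1SMCI}_{ij}\le\operatorname{Var}\rho^{\rm MPLE}_{ij}\le\operatorname{Var}(x_ix_j),\tag{2}$$

where the first inequality is Theorem 1 of [3].

Suppose that a method replaces each target $\phi_a$ by a function $\rho_a$ with the same mean. Its *inflation factor* on $G$ is

$$\Gamma:=\sup_{\mathcal X,\ \boldsymbol w,\ \boldsymbol v\ne\boldsymbol 0}\ \frac{\operatorname{Var}\sum_av_a\rho_a}{\operatorname{Var}\sum_av_a\phi_a}.\tag{3}$$

This is the least constant for which $\operatorname{Cov}(\boldsymbol\rho)\preceq\Gamma\operatorname{Cov}(\boldsymbol\phi)$ always holds. The method is *safe* if $\Gamma\le1$. We write $\Gamma_\pm$ for the supremum restricted to $\mathcal X=\{-1,+1\}$. We call $\sum_iv_ix_i$ a *node sum* and $\sum_{(i,j)\in E}v_{ij}x_ix_j$ a *link sum*.

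## 3. Variance Inequality Based on the Lovász Number

### 3.1. Upper Bound

For a graph $H$ with node weights $\alpha_a\ge0$, define

$$\bar\vartheta(H;\boldsymbol\alpha):=\max\sum_a\alpha_a(\boldsymbol c\cdot\boldsymbol u_a)^2.\tag{4}$$

The maximum is over unit vectors $\boldsymbol c$ and $\boldsymbol u_a$ in a Euclidean space, subject to $\boldsymbol u_a\perp\boldsymbol u_b$ for distinct nonadjacent $a,b$. This is the weighted Lovász number of the complement of $H$, and it can be computed by semidefinite programming [7,17]. We omit $\boldsymbol\alpha$ when all weights are one, and put $\bar\vartheta:=\bar\vartheta(G)$.

The number $\bar\vartheta(H)$ lies between the clique number and the chromatic number of $H$. It is monotone under taking subgraphs, and equals $1+1/\cos(\pi/\ell)$ for a cycle of odd length $\ell$ [7]. Hence $\bar\vartheta(H)\le2$ exactly when $H$ is bipartite.

Let $U_1,\dots,U_m$ be nonempty subsets of $V$. Their *contact graph* $H$ joins $a\neq b$ if $U_a$ and $U_b$ intersect or are joined by a link. Put

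$$\Lambda:=\sum_a\alpha_aQ_{U_a},\qquad\theta:=\bar\vartheta(H;\boldsymbol\alpha),\qquad\kappa(f):=\frac{\langle f,\Lambda f\rangle}{\operatorname{Var}f}.$$

A function is *clique-additive* if it is a sum of terms that each depend on one clique of $G$. Node sums and link sums are examples.

**Theorem 1.** *Every clique-additive function $f$ satisfies*

$$\|\Lambda f\|^2\le\theta\,\langle f,\Lambda f\rangle,\qquad \langle f,\Lambda f\rangle\le\theta\operatorname{Var}f.\tag{5}$$

The proof, in Appendix A, uses only the Markov property. It therefore also covers models with biases, and all positive Markov random fields on $G$.

We have $\operatorname{Var}(f-\Lambda f)=\operatorname{Var}f-2\langle f,\Lambda f\rangle+\|\Lambda f\|^2$ and $\operatorname{Cov}(f-\Lambda f,f)=(1-\kappa(f))\operatorname{Var}f$. The Cauchy–Schwarz inequality and Theorem 1 thus give

$$(\kappa(f)-1)^2\ \le\ \frac{\operatorname{Var}(f-\Lambda f)}{\operatorname{Var}f}\ \le\ 1+(\theta-2)\kappa(f)\ \le\ \max\{1,(\theta-1)^2\}.\tag{6}$$

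### 3.2. Sharpness

**Theorem 2.** *Let $\mathcal X$, $\boldsymbol w$, and $f$ vary.*

*(a) If the regions partition $V$ into connected sets, the supremum of $\kappa(f)$ over node sums is $\theta$.*

*(b) If the regions are the single nodes, the infimum of $\kappa(f)$ over link sums is $0$. If $G$ is also nonbipartite, the supremum over link sums is $\theta$.*

Appendix B proves this by discretizing Gaussian models, which requires large sample spaces. A different construction shows that binary variables lose at most a constant factor, on the same graph and without biases.

**Theorem 3.** *Let $\mathcal X=\{-1,+1\}$, $\Lambda=\sum_{i\in V}Q_i$, and $\bar\vartheta>2$. The supremum of $\kappa(f)$ over $\boldsymbol w$ and node sums $f$ is at least $5\bar\vartheta/64>\bar\vartheta/13$. The same holds for link sums.*

See Appendix C for the proof.

## 4. Comparison of SMCI, MPLE, and Standard MCI

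### 4.1. Node Targets

**Theorem 4.** *Assign a connected sum region $U_i\ni i$ to each node, and replace $x_i$ by $\Pi_{U_i}x_i$.*

*(a) If the distinct regions are pairwise disjoint and have contact graph $H$, then $\Gamma=(\bar\vartheta(H)-1)^2$.*

*(b) Otherwise $\Gamma=\Gamma_\pm=\infty$, even if the couplings are required to be nonnegative.*

The proof appears in Appendix D. For 1-SMCI we have $H=G$, so

$$\Gamma=(\bar\vartheta-1)^2,$$

and the method is safe exactly on bipartite graphs. For $k\ge2$, the regions of adjacent nodes intersect. Therefore $k$-SMCI has $\Gamma=\infty$ unless every region is all of $V$. Enlarging the regions helps every individual target [2,5], but it removes every bound for their sums.

For binary 1-SMCI, Theorem 3 and Equation (6) give $\Gamma_\pm\ge(\bar\vartheta/13-1)^2$ when $\bar\vartheta\ge13$. A random graph with link probability $1/2$ has $\bar\vartheta=\Theta(\sqrt n)$ with high probability [18], and then $\Gamma_\pm=\Theta(n)$. Its squared clique and chromatic numbers have orders $\log^2n$ and $n^2/\log^2n$, so neither gives the right order.

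The loss of 1-SMCI for node targets requires negative couplings. Suppose that all $w_{ij}\ge0$, and put $r_i:=Q_ix_i$. For $j\ne i$, the function $\Pi_jx_j$ is nondecreasing in $x_i$, so

$$\langle r_i,r_j\rangle=-\mathrm E\big[\operatorname{Cov}(x_i,\Pi_jx_j\mid\boldsymbol x_{V\setminus\{i\}})\big]\le0.$$

Hence $\|\sum_iv_ir_i\|^2+\|\sum_i|v_i|r_i\|^2\le2\sum_iv_i^2\|r_i\|^2$. For a node sum $f$ and $\Lambda=\sum_iQ_i$, this gives $\|\Lambda f\|^2\le2\langle f,\Lambda f\rangle$, that is, $\operatorname{Var}(f-\Lambda f)\le\operatorname{Var}f$.

### 4.2. Link Targets

For a link sum $f=\sum v_{ij}x_ix_j$,

$$\sum_{(i,j)\in E}v_{ij}\rho^{\rm MPLE}_{ij}=f-\frac12\sum_{i\in V}Q_if.$$

This is $f-\Lambda f$ with single-node regions and $\alpha_i=1/2$, so $\theta=\bar\vartheta/2$. Equation (6) bounds the variance ratio by $\max\{1,(\theta-1)^2\}$. By Theorem 2(b), the lower bound in Equation (6) can approach $1$. It can also approach $(\theta-1)^2$ when $\theta>2$, since $G$ is then nonbipartite. Together with Theorem 3, this proves the next result.

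**Theorem 5.** *The MPLE estimator has*

$$\Gamma=\max\{1,(\bar\vartheta/2-1)^2\},$$

*and $\Gamma_\pm\ge(\bar\vartheta/26-1)^2$ when $\bar\vartheta\ge26$.*

Thus the MPLE estimator is safe exactly when $\bar\vartheta\le4$. By the four color theorem, this includes all planar graphs. One might expect from Equation (2) that 1-SMCI is at least as well behaved, but it is not.

**Theorem 6.** *For link targets, 1-SMCI has $\Gamma_\pm=0$ on the triangle and $\Gamma_\pm\le189$ on every tree. On every other connected graph, $\Gamma=\Gamma_\pm=\infty$.*

Appendix E contains the proof. The bound for trees is independent of the size and the degrees.

When the data are generated by the model itself, the errors of the approximate log-likelihood gradients in [3] have covariance matrices $\operatorname{Cov}(\boldsymbol\rho^{\rm 1SMCI})/N$ and $\operatorname{Cov}(\boldsymbol\rho^{\rm MPLE})/N$. Equation (2) orders their diagonals. Theorems 5 and 6 show that, unless $G$ is a tree or the triangle, there is no constant $C$ for which

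$$\operatorname{Cov}(\boldsymbol\rho^{\rm 1SMCI})\preceq C\operatorname{Cov}(\boldsymbol\rho^{\rm MPLE})$$

holds for all couplings. Table 1 collects the results.

**Table 1.** Worst-case variance relative to standard MCI.

| Targets | Method | Inflation factor |
|---|---|---|
| $x_i$ | 1-SMCI | $(\bar\vartheta-1)^2$ |
| $x_i$ | $k$-SMCI, $k\ge2$ | $0$ if $G$ has diameter less than $k$; otherwise $\infty$ |
| $x_ix_j$ | MPLE | $\max\{1,(\bar\vartheta/2-1)^2\}$ |
| $x_ix_j$ | 1-SMCI, binary variables | $0$ on the triangle; at most $189$ on trees; otherwise $\infty$ |

## 5. Further Consequences

### 5.1. Safe Weighted SMCI

Take any regions $U_a$, possibly overlapping, and replace every target $\phi$ by

$$\phi-\sum_a\alpha_a(\phi-\Pi_{U_a}\phi).\tag{7}$$

This estimator is unbiased, and only regions that meet the target contribute to it. By Equation (6), it is safe for all clique-additive targets simultaneously whenever $\bar\vartheta(H;\boldsymbol\alpha)\le2$.

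For a partition into connected regions, Theorem 2(a) shows that this condition is also necessary. The safe nonnegative weights then form exactly twice the theta body of $H$ [17]. In particular, for $\alpha\ge0$, the estimator $(1-\alpha)x_i+\alpha\Pi_ix_i$ is safe if and only if $\alpha\le2/\bar\vartheta$. For comparison, conditioning with the random-scan Gibbs kernel as in [11] corresponds to $\alpha=1/n$.

### 5.2. Samples from a Gibbs Sampler

Consider the stationary Gibbs sampler that updates $U_a$ with probability proportional to $\alpha_a$ at each step. Record $N$ samples, $\tau$ steps apart.

**Theorem 7.** *For all $N,\tau\ge1$ and clique-additive $f$, the variance of the sample average of $f-\Lambda f$ is at most $\max\{1,(\theta-1)^2\}$ times that of the sample average of $f$. If $\theta\ge2$ and the regions partition $V$ into connected sets, this constant is optimal for every $N$ and $\tau$.*

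This is proved in Appendix F. The correlation between these samples leaves the worst case unchanged.

### 5.3. Covariance of the MPLE

Let $\Lambda=\sum_iQ_i$, and let $f$ be the link sum with coefficients $\boldsymbol v$. The derivative of the log-pseudo-likelihood of one data point in the direction $\boldsymbol v$ is $\Lambda f$. The covariance $\Sigma$ of this score, the expected negative Hessian $J$, and the Fisher information $F$ have the quadratic forms $\|\Lambda f\|^2$, $\langle f,\Lambda f\rangle$, and $\operatorname{Var}f$, respectively.

Theorem 1 says that $\Sigma\preceq\bar\vartheta J$. Without model error, the usual asymptotic covariance of the MPLE [19] therefore satisfies

$$J^{-1}\Sigma J^{-1}\preceq\bar\vartheta J^{-1}\preceq(\bar\vartheta/\gamma)F^{-1},\tag{8}$$

where $\gamma$ is the spectral gap of $\Lambda$. The last step is the Poincaré inequality, used in the same way for score matching in [20].

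Since $\|\Lambda f\|^2\ge\kappa(f)\langle f,\Lambda f\rangle$, Theorem 2(b) shows that the first constant in Equation (8) is optimal on every nonbipartite graph. Standard errors computed from the pseudo-likelihood Hessian thus become asymptotically conservative after multiplication by $\sqrt{\bar\vartheta}$. On planar graphs, doubling them suffices.

## 6. Conclusions

The variance reduction that SMCI guarantees for each target does not in general extend to sums of targets. For node targets, a joint bound exists only when the sum regions partition the graph, and its best constant is determined by the Lovász number. For link targets, the MPLE estimator has such a bound on every graph, while 1-SMCI has none outside trees and the triangle. The weighting in Equation (7) restores the guarantee.

For binary variables we determined the finite factors in terms of $\bar\vartheta$ only up to absolute constants, and we did not optimize the constant for trees. The infinite factors arise at strong couplings, so they do not conflict with the weak-coupling experiments in [3]. Theorem 6 concerns estimated expectations and gradients; it does not order the covariances of the learned parameters.

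## Appendix A. Proof of Theorem 1

Let $a,b$ be distinct and nonadjacent in $H$. The variables in $U_a$ and $U_b$ are conditionally independent given all the others, so $Q_{U_a}$ and $Q_{U_b}$ commute. No clique meets both regions, so each term of $f$ is annihilated by one of these operators. Hence $Q_{U_a}Q_{U_b}f=0$, and the residuals $r_a:=Q_{U_a}f$ satisfy $\langle r_a,r_b\rangle=0$.

Put $u_a:=r_a/\|r_a\|$. If $r_a=0$, take for $u_a$ a unit vector in a new orthogonal direction. These vectors are admissible in Equation (4), so every unit vector $c$ satisfies

$$\langle c,\Lambda f\rangle^2=\Big(\sum_a\alpha_a\|r_a\|\langle c,u_a\rangle\Big)^2\le\theta\sum_a\alpha_a\|r_a\|^2=\theta\langle f,\Lambda f\rangle.$$

This proves the first inequality. Since $\mathrm E[\Lambda f]=0$, we have $\langle f,\Lambda f\rangle^2\le\|\Lambda f\|^2\operatorname{Var}f$, and the second inequality follows. ∎

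## Appendix B. Proof of Theorem 2

*Step 1: Reduction to Gaussian models.* For a probability measure $\nu$ on $\mathbb R$, let

$$P_\nu(d\boldsymbol x)\propto\exp\Big(\sum_{(i,j)\in E}w_{ij}x_ix_j\Big)\prod_i\nu(dx_i).$$

Equation (1) is the case where $\nu$ is uniform on $\mathcal X$. Let $K$ be positive definite, with unit diagonal and $K_{ij}=0$ for distinct nonadjacent nodes. If $w_{ij}=-K_{ij}$ and $\nu=\mathcal N(M,1)$, then $P_\nu$ is Gaussian with precision matrix $K$ and mean $MK^{-1}\boldsymbol 1$.

For a nonconstant polynomial $f$, the value of $\kappa(f)$ in this model is a limit of values with finite $\mathcal X$. To see this, first condition $\nu$ on $[-L,L]$ and let $L\to\infty$. The variance of $f$ converges by dominated convergence. The truncated value of $\|Q_Uf\|^2$ has lower limit at least the Gaussian value, by Fatou's lemma applied to the conditional variances. It has upper limit at most that value, because conditional expectation minimizes the mean squared error and the Gaussian $\Pi_Uf$ is a competitor.

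Next fix $L$, and approximate the truncated $\nu$ weakly by uniform distributions on its quantiles. All integrands are continuous on a compact cube, and all normalizing integrals are bounded away from zero. The conditional moments therefore converge uniformly, and so $\kappa(f)$ converges.

*Step 2: Node sums.* We use the explicit action of Gaussian conditioning on linear functions, as in the analysis of Gaussian Gibbs samplers [21]. Let $A_1$ be the Gram matrix of optimal vectors $\boldsymbol u_a$ in Equation (4), and let $D:=\operatorname{diag}(\alpha_a)$. Then $\lambda_{\max}(D^{1/2}A_1D^{1/2})=\theta$. For $0\le t<1$, the matrix $A:=(1-t)I+tA_1$ is positive definite and has unit diagonal.

Let $S$ be the matrix whose columns are the indicator vectors of the regions. Define a symmetric $K_0$ as follows. Place $A_{ab}$ on one link between each pair of adjacent regions, place $1$ on one diagonal entry in each region, and place zero elsewhere. Then $S^\top K_0S=A$.

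Let $L_0$ be the Laplacian of the links inside the regions. Because the regions are connected, its kernel is the range of $S$, on which $K_0$ is positive definite. Hence $K:=K_0+BL_0$ is positive definite for large $B$, and $S^\top KS=A$.

In the Gaussian model with precision $K$, take $f=\boldsymbol v\cdot\boldsymbol x$ with $\boldsymbol v=KS\boldsymbol y$. Then $\operatorname{Var}f=\boldsymbol y^\top A\boldsymbol y$. For $U=U_a$, the Cauchy–Schwarz inequality gives

$$\|Q_Uf\|^2=\boldsymbol v_U^\top (K_{UU})^{-1}\boldsymbol v_U\ge\frac{(\boldsymbol 1^\top\boldsymbol v_U)^2}{\boldsymbol 1^\top K_{UU}\boldsymbol 1}=(A\boldsymbol y)_a^2.$$

For the best $\boldsymbol y$, we obtain

$$\kappa(f)\ge\max_{\boldsymbol y\ne\boldsymbol 0}\frac{\boldsymbol y^\top ADA\boldsymbol y}{\boldsymbol y^\top A\boldsymbol y}=\lambda_{\max}(D^{1/2}AD^{1/2}),$$

which tends to $\theta$ as $t\to1$. Rescaling the variables gives $K$ a unit diagonal and leaves $\kappa$ unchanged. Step 1 and Theorem 1 now prove (a).

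*Step 3: Link sums.* For single-node regions, $K=A$. Put $\boldsymbol\mu:=A^{-1}\boldsymbol 1$. Each $\mu_i$ is a rational function of $t$ that equals $1$ at $t=0$. All $\mu_i$ are therefore nonzero for $t<1$ sufficiently close to $1$.

The unsigned node–link incidence matrix of a connected nonbipartite graph has full row rank. For the vector $\boldsymbol v$ of Step 2, we can thus choose link values $p_{ij}$ with $\sum_jp_{ij}=\mu_iv_i$ for all $i$. Put $v_{ij}:=p_{ij}/(\mu_i\mu_j)$. With $\nu=\mathcal N(M,1)$ and $\boldsymbol x=M\boldsymbol\mu+\boldsymbol\xi$,

$$\frac1M\sum_{(i,j)\in E}v_{ij}x_ix_j=\text{const}+\sum_iv_i\xi_i+\frac1M\sum_{(i,j)\in E}v_{ij}\xi_i\xi_j.$$

The law of $\boldsymbol\xi$ does not depend on $M$, and $\Lambda$ is bounded. As $M\to\infty$, the value of $\kappa$ for this link sum therefore tends to the value in Step 2.

For the infimum, take $M=0$, put the coupling $w\in(0,1)$ on one link $(i,j)$, and set the other couplings to zero. For $f=x_ix_j$,

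$$\operatorname{Var}f=\frac{1+w^2}{(1-w^2)^2},\qquad\langle f,\Lambda f\rangle=\frac{\alpha_i+\alpha_j}{1-w^2}.$$

Thus $\kappa(f)\to0$ as $w\to1$. Step 1 completes the proof of (b). ∎

## Appendix C. Proof of Theorem 3

*Step 1: Choice of a layer.* We adapt the familiar layering argument for chromatic numbers. Take optimal vectors $\boldsymbol c,\boldsymbol u_i$ for $G$ in Equation (4). Fix a node $o$, and let $L_d$ be the set of nodes at distance $d$ from it. Let $\boldsymbol c_d$ be the projection of $\boldsymbol c$ onto the span of $\{\boldsymbol u_i\mid i\in L_d\}$.

The spans of different layers of equal parity are orthogonal, so $\sum_d|\boldsymbol c_d|^2\le2$. Moreover,

$$\sum_d\sum_{i\in L_d}(\boldsymbol c_d\cdot\boldsymbol u_i)^2=\bar\vartheta.$$

Hence there is a layer $L=L_d$ with $\boldsymbol c_d\ne\boldsymbol 0$ for which the numbers $a_i:=\boldsymbol u_i\cdot\boldsymbol c_d/|\boldsymbol c_d|$ satisfy $\sum_{i\in L}a_i^2\ge\bar\vartheta/2$. Since $\bar\vartheta>2$, we have $d\ge1$.

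*Step 2: A model with biases on the layer.* For $\boldsymbol x\in\{-1,+1\}^L$, put $\boldsymbol y:=\sum_{i\in L}x_i\boldsymbol u_i$. The function

$$\Phi(\boldsymbol h):=\sum_{\boldsymbol x}\exp\big(-|\boldsymbol y-\boldsymbol h|^2/8\big)$$

is positive and vanishes at infinity, so it has a maximizer $\boldsymbol h$. Let $\pi(\boldsymbol x)\propto\exp(-|\boldsymbol y-\boldsymbol h|^2/8)$. This is a Boltzmann machine on the subgraph induced by $L$, with couplings $-\boldsymbol u_i\cdot\boldsymbol u_j/4$ and biases $b_i:=\boldsymbol u_i\cdot\boldsymbol h/4$.

(Centering at a maximizer imitates the tail argument for lattice Gaussians [22]. Ising models are also used to balance vectors in [23]. No result from either paper is needed here.)

At the maximizer, $\nabla\ln\Phi=\mathrm E_\pi[\boldsymbol y-\boldsymbol h]/4$ vanishes and $\nabla^2\ln\Phi=\operatorname{Cov}_\pi(\boldsymbol y)/16-I/4$ is negative semidefinite. Therefore

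$$\mathrm E_\pi\big[(\boldsymbol y-\boldsymbol h)(\boldsymbol y-\boldsymbol h)^\top\big]\preceq4I.\tag{A1}$$

In particular, $g:=\sum_{i\in L}a_ix_i=\boldsymbol y\cdot\boldsymbol c_d/|\boldsymbol c_d|$ has variance at most $4$.

The local field at node $i$ is $\eta_i=\big(x_i-\boldsymbol u_i\cdot(\boldsymbol y-\boldsymbol h)\big)/4$, which does not depend on $x_i$. The conditional mean of $x_i$ is $\tanh\eta_i$, so Equation (A1) gives

$$\frac14\ge\mathrm E_\pi\Big(\eta_i-\frac{x_i}4\Big)^2=\mathrm E_\pi\Big[\eta_i^2-\frac12\eta_i\tanh\eta_i\Big]+\frac1{16}\ge\frac12\mathrm E_\pi\eta_i^2+\frac1{16}.$$

Thus $\|Q_ix_i\|^2=1-\mathrm E_\pi\tanh^2\eta_i\ge5/8$. It follows that

$$\frac{\sum_{i\in L}\|Q_ig\|^2}{\operatorname{Var}_\pi g}\ge\frac{(5/8)(\bar\vartheta/2)}4=\frac{5\bar\vartheta}{64}.\tag{A2}$$

*Step 3: Removal of the biases.* Keep the couplings inside $L$. For each $i\in L$, choose a neighbor $p(i)\in L_{d-1}$ and set $w_{i\,p(i)}:=b_i$. Put the coupling $B$ on a spanning tree of $L_0\cup\dots\cup L_{d-1}$, and set all remaining couplings to zero.

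As $B\to\infty$, the variables in this tree all equal $x_o$ with probability tending to one, and the law of $(x_ox_i)_{i\in L}$ tends to $\pi$. Consider the node sum and the link sum

$$\sum_{i\in L}a_ix_i-\mathrm E_\pi[g]\,x_o,\qquad\sum_{i\in L}a_ix_ix_{p(i)}.$$

For either function $f$, the variance tends to $\operatorname{Var}_\pi g$, and $\|Q_if\|^2$ tends to $\|Q_ig\|^2$ for every $i\in L$. The other terms of $\langle f,\Lambda f\rangle$ are nonnegative. Equation (A2) proves the theorem. ∎

## Appendix D. Proof of Theorem 4

(a) Give each distinct region weight one. For $f=\sum_iv_ix_i$, we then have $\sum_iv_i\Pi_{U_i}x_i=f-\Lambda f$. If there is only one region, this function is constant and $\bar\vartheta(H)=1$. Otherwise $H$ has a link, so $\bar\vartheta(H)\ge2$. Equation (6) and Theorem 2(a) give the result.

(b) Some region $U_{i_0}$ contains a node whose own region differs from $U_{i_0}$. Follow a path inside $U_{i_0}$ from $i_0$ to that node. At the first change of region, we find a link $(i,j)$ with $j\in U_i$ and $U_j\ne U_i$.

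We claim that, after possibly exchanging $i$ and $j$, there is a path in $U_i$ that contains this link and has exactly one node $\ell$ outside $U_j$, with $\ell$ an endpoint. If $i\notin U_j$, the link itself is such a path. Otherwise both regions contain $i$ and $j$, and we may assume $U_i\not\subseteq U_j$. In that case, extend the link by a shortest path in $U_i$ from $\{i,j\}$ to $U_i\setminus U_j$.

Let $\mathcal X=\{-1,+1\}$. Put the coupling $w>0$ on this path and zero elsewhere, and write $t=\tanh w$. Then $\Pi_{U_i}x_i=0$ by symmetry, while $\Pi_{U_j}x_j=t^dx_\ell$, where $d$ is the distance from $j$ to $\ell$ along the path. For $f=x_i-x_j$, the ratio in Equation (3) is $t^{2d}/(2-2t)$. It diverges as $w\to\infty$. ∎

## Appendix E. Proof of Theorem 6

Let $\mathcal X=\{-1,+1\}$, and write $\rho_{ij}$ for $\rho^{\rm 1SMCI}_{ij}$. On the triangle, $\rho_{ij}$ is an even function of the one remaining variable. It is therefore constant, and $\Gamma_\pm=0$.

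### E.1. Other Graphs with a Cycle

Any other connected graph with a cycle contains either a cycle of length $\ell\ge4$, or a triangle joined by a link to a fourth node. We set all couplings outside this subgraph to zero.

A link is *violated* if $w_{ij}x_ix_j<0$. Let $f$ be the number of violated links on the cycle, which is a link sum plus a constant. Its 1-SMCI estimate $\hat f$ is the sum of the conditional probabilities of violation. We choose couplings depending on $B$ such that, as $B\to\infty$, $\operatorname{Var}f\to0$ while $\hat f$ has a nonconstant limit.

*A cycle of length $\ell\ge4$.* Label the links by $a\in\mathbb Z/\ell\mathbb Z$. Give exactly one coupling a negative sign, and set $|w_a|=B-\frac12\ln\varepsilon_a$, where $\varepsilon_0=2$ and all other $\varepsilon_a$ equal $1$. The number of violated links is odd. In the limit exactly one link is violated, and it is link $a$ with probability proportional to $\varepsilon_a$.

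The variables outside link $b$ determine the parity of the number of violations among the links $b-1,b,b+1$. The conditional probability that $b$ is violated thus tends to $\varepsilon_b/(\varepsilon_{b-1}+\varepsilon_b+\varepsilon_{b+1})$ if $a\in\{b-1,b,b+1\}$, and to zero otherwise. Hence

$$\hat f\to\tfrac14+\tfrac12+\tfrac14=1\quad(a=0),\qquad\hat f\to\tfrac12+\tfrac14+\tfrac13=\tfrac{13}{12}\quad(a=1).$$

*A triangle $\{1,2,3\}$ with a link $(3,4)$.* Put $-B$ on the triangle and $B$ on $(3,4)$. In the limit $x_3=x_4$, and one uniformly chosen link of the triangle is violated.

The conditional probability of violation for $(1,2)$ tends to $1/3$. For $(1,3)$ it tends to $0$ if $(2,3)$ is violated and to $1/2$ otherwise, and the same holds with these two links exchanged. Hence $\hat f\to4/3$ if $(1,2)$ is violated, and $\hat f\to5/6$ otherwise.

In both cases $\Gamma_\pm=\infty$.

### E.2. Trees

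After changing the signs of variables, we may assume that all couplings are nonnegative. The link products $\sigma_{ij}:=x_ix_j$ are independent, with means $t_{ij}:=\tanh w_{ij}$ and standard deviations $s_{ij}:=1/\cosh w_{ij}$. The denominator of Equation (3) is therefore $\sum v_{ij}^2s_{ij}^2$.

Fix a node $i$ with neighbor set $\partial(i)$, and drop $i$ from the subscripts. We first prove

$$\operatorname{Var}\sum_{j\in\partial(i)}v_j\rho_j\le63\sum_{j\in\partial(i)}v_j^2s_j^2.\tag{A3}$$

*Step 1: A formula for $\rho_j$.* Put

$$z_j:=x_i\sum_{l\in\partial(j)\setminus\{i\}}w_{jl}x_l,\qquad a_j:=\sum_{k\in\partial(i)\setminus\{j\}}w_k\sigma_k,\qquad R_j(z):=\frac{\cosh(w_j-z)}{\cosh(w_j+z)}.$$

The pairs $\xi_j:=(\sigma_j,z_j)$ depend on disjoint sets of link products, so they are independent. The law $p_j$ of $z_j$ is proportional to $\cosh(w_j+z)$ times an even function. Thus $p_j(-z)=R_j(z)p_j(z)$ and $\mathrm E R_j(z_j)=1$. Also $e^{-2w_j}\le R_j\le e^{2w_j}$.

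When $x_i$ and $x_j$ are resampled jointly, $x_i$ changes sign with probability

$$q_j:=\frac{e^{-2a_j}R_j(z_j)}{1+e^{-2a_j}R_j(z_j)}.$$

Conditioning on whether it does, we obtain

$$\rho_j=\tanh(w_j+z_j)-q_j\delta_j(z_j),\qquad\delta_j(z):=\tanh(w_j+z)-\tanh(w_j-z).$$

The function $\delta_j$ is odd, and $|\delta_j|\le2$.

*Step 2: The size of $q_j$.* We have $q_j^2\le q_j\le\frac12e^{-a_j}R_j(z_j)^{1/2}$ and $\mathrm Ee^{-w_k\sigma_k}=s_k$. By independence, $\mathrm Eq_j^2\le\frac12\prod_{k\ne j}s_k$.

Let $\mathcal J$ be $\partial(i)$ without the two neighbors of largest coupling; it is empty if $i$ has degree at most two. Put $T:=\sum_{k\in\partial(i)}t_k^2$. For $j\in\mathcal J$, the two removed neighbors have $s_k\le s_j$, and every neighbor has $s_k\le e^{-t_k^2/2}$. Consequently,

$$T\,\mathrm Eq_j^2\le\tfrac12Te^{-(T-3)/2}s_j^2\le\sqrt e\,s_j^2\qquad(j\in\mathcal J).\tag{A4}$$

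*Step 3: The average over $\xi_j$.* Let $\mathrm E_j$ and $\operatorname{Var}_j$ act on $\xi_j$ only. Then $\mathrm E_j\rho_j=\text{const}-h_j$, where, with $a_j$ held fixed,

$$h_j=\frac12\sum_z\delta_j(z)\big[p_j(z)q_j(z)-p_j(-z)q_j(-z)\big].$$

The ratio of the two terms in brackets is $(R_j+e^{-2a_j})/(1+e^{-2a_j}R_j)$, which lies between $R_j$ and $1/R_j$. Their difference is therefore at most $t_j$ times their sum in absolute value. This gives $|h_j|\le2t_j\mathrm E_jq_j$. By the Cauchy–Schwarz inequality and Equation (A4),

$$\Big\|\sum_{j\in\mathcal J}v_jh_j\Big\|^2\le4T\sum_{j\in\mathcal J}v_j^2\,\mathrm Eq_j^2\le4\sqrt e\sum_{j\in\mathcal J}v_j^2s_j^2.\tag{A5}$$

*Step 4: The remainder.* Let $\rho_j=\sum_{S\subseteq\partial(i)}\rho_{j,S}$ be the orthogonal Hoeffding decomposition in the variables $\xi_k$ [24]. It satisfies

$$\rho_j-\mathrm E_j\rho_j=\sum_{S\ni j}\rho_{j,S},\qquad\sum_S|S|\,\|\rho_{j,S}\|^2=\sum_k\mathrm E\operatorname{Var}_k\rho_j.$$

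Applying the Cauchy–Schwarz inequality within each $S$ gives

$$\Big\|\sum_{j\in\mathcal J}v_j(\rho_j-\mathrm E_j\rho_j)\Big\|^2\le\sum_{j\in\mathcal J}v_j^2\sum_k\mathrm E\operatorname{Var}_k\rho_j.\tag{A6}$$

The term $k=j$ is at most $\operatorname{Var}\rho_j\le s_j^2$. For $k\ne j$, changing $\xi_k$ changes $q_j$ by a factor of at most $e^{4w_k}$. A variable $q$ with values in $[m,M]\subset(0,\infty)$ satisfies $\operatorname{Var}q\le\big(\frac{M-m}{M+m}\big)^2\mathrm Eq^2$, as follows from $\mathrm E[(q-m)(M-q)]\ge0$. Hence

$$\mathrm E\operatorname{Var}_k\rho_j\le4\tanh^2(2w_k)\,\mathrm Eq_j^2\le16t_k^2\,\mathrm Eq_j^2.$$

By Equation (A4), the right side of Equation (A6) is at most $(1+16\sqrt e)\sum_{j\in\mathcal J}v_j^2s_j^2$. Since $\big((1+16\sqrt e)^{1/2}+(4\sqrt e)^{1/2}\big)^2<61$, combining this with Equation (A5) yields

$$\operatorname{Var}\sum_{j\in\mathcal J}v_j\rho_j\le61\sum_{j\in\mathcal J}v_j^2s_j^2.$$

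Each of the at most two remaining terms has variance at most $v_j^2s_j^2$. The triangle and Cauchy–Schwarz inequalities now give Equation (A3), with the constant $61+1+1$.

*Step 5: Summation over the tree.* Root the tree, and let $Y_i$ be the sum of $v_{ij}\rho_{ij}$ over the children $j$ of $i$. It depends only on the products on links whose lower endpoint is $i$, a child of $i$, or a grandchild of $i$. The variables $Y_i$ whose depths are congruent modulo $3$ are therefore independent. By Equation (A3),

$$\operatorname{Var}\sum_iY_i\le3\sum_i\operatorname{Var}Y_i\le189\sum_{(i,j)\in E}v_{ij}^2s_{ij}^2.\qquad∎$$

## Appendix F. Proof of Theorem 7

Put $\alpha_*:=\sum_a\alpha_a$. The transition operator of the sampler is $I-\Lambda/\alpha_*$. Both $\theta$ and the eigenvalues of $\Lambda$ lie in $[0,\alpha_*]$.

Let $p_\lambda$ be the squared norm of the component of $f-\mathrm Ef$ with eigenvalue $\lambda$. The sample averages of $f$ and $f-\Lambda f$ have variances $\sum_\lambda\psi(\lambda)p_\lambda$ and $\sum_\lambda(1-\lambda)^2\psi(\lambda)p_\lambda$, where

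$$\psi(\lambda):=\frac1{N^2}\sum_{\mu,\mu'=1}^N(1-\lambda/\alpha_*)^{\tau|\mu-\mu'|}.$$

This function is continuous, positive, and nonincreasing on $[0,\alpha_*]$. Hence $\lambda(\lambda-\theta)\psi(\lambda)\le\lambda(\lambda-\theta)\psi(\theta)$.

Theorem 1 states that $\sum_\lambda\lambda(\lambda-\theta)p_\lambda\le0$. The moments $m_r:=\sum_\lambda\lambda^r\psi(\lambda)p_\lambda$ therefore satisfy $m_2\le\theta m_1$. Since $m_1^2\le m_0m_2$, we also have $m_1\le\theta m_0$. Thus

$$m_0-2m_1+m_2\le\max\{1,(\theta-1)^2\}\,m_0,$$

which is the required bound.

For optimality, normalize $\operatorname{Var}f=1$. Theorem 1 gives $\sum_\lambda(\lambda-\theta)^2p_\lambda\le\theta(\theta-\kappa(f))$. By Theorem 2(a), we can let $\kappa(f)\to\theta$. The distribution $(p_\lambda)$ then concentrates at $\theta$, and the variance ratio tends to $(\theta-1)^2$. ∎
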